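# Nonparametric estimation of marginal distributions for unordered tuples with a shared effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider groups of $k\ge2$ measurements which share an additive random effect, have errors with different distributions and are recorded without labels. For every $k$, and with no moment assumption, we show that the $k+1$ unknown distributions are identified under a mild condition on the zeros of a characteristic function, unless the ratios of the characteristic functions of the errors are all rational, all rational in one exponential, or all elliptic. Each type of exception occurs for every $k$. A minimum distance estimator of the marginals satisfies a Glivenko–Cantelli theorem. Under further explicit conditions, it converges uniformly at rate $n^{-1/2}$, up to a logarithmic factor when $k=2$.

*Keywords*: addition theorem; identifiability; Kotlarski's lemma; nonparametric estimation; unordered data.

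*AMS Classification*: Primary 62G05; Secondary 62E10, 62G30.

## 1 Introduction

A standard description of measurements taken on one subject is
$$X_j=Z+\xi_j,\qquad j=1,\dots,k,\tag{1}$$
where the shared effect $Z$ and the errors $\xi_1,\dots,\xi_k$ are independent. When the labels $j$ are recorded, each marginal distribution $F_j$ is estimated at rate $n^{-1/2}$ by its empirical counterpart. Moreover, by Kotlarski's lemma [11], all the components are identified up to location if their characteristic functions do not vanish.

Without labels, the marginals have mainly been studied for independent measurements. For pairs, their equality is tested in [6]. Dumitrescu and Harcourt [5] estimated them by the roots of a quadratic equation and proved limit theorems on the set where they are separated. Polynomial roots were also used in [12] for anonymous bids. Recently, it was shown in [10] that the joint law of the minimum and maximum determines two independent marginals even if they cross, while under unrestricted dependence the trivial pointwise bounds are sharp.

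Model (1) was studied from order statistics in [4], in answer to a question of [1]; see also [13]. In [4], two order statistics are shown to suffice for identically distributed, light-tailed errors which are bounded below. The extension given there to different error distributions requires some of the labels.

In this article, no label is observed, the error distributions are unrestricted and $k$ is arbitrary. Our main result, Theorem 4.1, shows that the loss of labels is harmless outside three classical families of functions. The proof has three parts: two competing models force the ratios of the characteristic functions to be meromorphic, these ratios then live on an algebraic group, and they factor through a quotient of dimension one. The underlying functional equation involves two $k\times k$ permanents. Its closest relative known to us, with $2\times2$ determinants of analytic functions, is solved in [3]. Our argument also applies to the linearized equation, and this leads to the rates in Theorem 4.3. Thus the marginals can be estimated at the parametric rate even with normal errors, where the distribution of $Z$ admits only logarithmic rates [7].

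Both applications which motivate [5] call for a shared effect. Homologous chromosomes are measured in the same individual, and the responses in a block of a blinded trial share the block effect. The same structure describes anonymous bids for an object whose quality is not recorded.

## 2 Marginal distributions estimation

We begin by noting that the estimators of [5] do not extend to (1). For $k=2$, if $F^{(1)}$ and $F^{(2)}$ are the distribution functions of the minimum and maximum, the discriminant on which they rely equals
$$\{F^{(1)}(x)+F^{(2)}(x)\}^2-4F^{(2)}(x)=\{F_1(x)-F_2(x)\}^2-4\,\mathrm{cov}(1_{\{X_1\le x\}},1_{\{X_2\le x\}}).$$
Dependence therefore masks the difference between the marginals.

A *model* $\theta$ consists of the laws of $Z,\xi_1,\dots,\xi_k$, with characteristic functions $\phi$ and $a=(a_1,\dots,a_k)$. We put $f_j=\phi a_j$. Observing the order statistics is equivalent to observing the measurements in random order. The resulting law $\mathbb P_\theta$ has characteristic function
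$$K(s)=\frac1{k!}\,\phi(s_1+\dots+s_k)P(s),\qquad P(s)=\operatorname{per}\big(a(s_1),\dots,a(s_k)\big),\tag{2}$$
where per is the permanent. It is unchanged by a permutation of the errors and by a *shift* $(Z,\xi_j)\mapsto(Z+c,\xi_j-c)$.

We call the errors **exceptional** if, on some interval $(0,\varepsilon)$, all the ratios $a_i/a_j$ agree with members of a single one of the following fields:

- the rational functions of $s$;
- the rational functions of $e^{\lambda s}$, for some $\lambda\in\mathbb C$;
- the elliptic functions with some period lattice.

In particular, the errors are not exceptional as soon as one ratio is neither rational nor a periodic meromorphic function. It is enough that two of them be normal with different variances, gamma with shapes not differing by an integer, or uniform with incommensurable lengths.

A *balanced progression* is a multiset in which the terms of an arithmetic progression, possibly of length one, are repeated equally often. We use two conditions on the true model.

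**(A)** Either $f_1+\dots+f_k$ has no real zeros, or $Ee^{c|\xi_j|}<\infty$ for some $c>0$ and all $j$.

**(B)** Either the errors are not exceptional, or $\xi_j\overset d=\xi+\mu_j$, where $\{\mu_1,\dots,\mu_k\}$ is not a balanced progression.

Given $n$ independent unordered tuples, let $\mathbb P_n$ be the empirical measure of all their $n\,k!$ orderings. For a signed measure $\nu$ on $\mathbb R^k$, put
$$\|\nu\|=\sup_{s\in\mathbb R^k}\frac{|\int e^{\mathrm is\cdot z}d\nu(z)|}{\{\log(e+|s|)\}^{1/2}}+\sup_{x\in\mathbb R,\ |t_j|\le1}\Big|\int1_{\{z_1\le x\}}e^{\mathrm i(t_2z_2+\dots+t_kz_k)}d\nu(z)\Big|.$$
The logarithmic weight follows [14]. Let $R(\theta)=\inf\{M:|a_1-a_2|\le M|a_1+a_2|\text{ on }\mathbb R\}$ if $k=2$, and $R(\theta)=0$ otherwise. The estimator $\hat\theta_n$ minimizes, to within $1/n$,
$$\|\mathbb P_n-\mathbb P_\theta\|+n^{-1/2}\min\{R(\theta),\log n\}\tag{3}$$
over all models with continuous marginals. The transforms in $\|\cdot\|$ of such models lie in separable spaces, so the search can be restricted to a countable set and $\hat\theta_n$ can be chosen measurably. Its marginals $\hat F_1,\dots,\hat F_k$ are proper distribution functions.

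We shall need some properties of permanents. For $J\subset\{1,\dots,k\}$, let $P_J$ be the permanent with rows $a_i$, $i\in J$, a function of $|J|$ variables. We put $P_\emptyset=1$ and write $P_{-i}$ when only row $i$ is omitted. For any finite-dimensional space of functions, the map $u_1\cdots u_m\mapsto\operatorname{per}[u_i(s_j)]$ extends to a linear injection on the homogeneous polynomials of degree $m$ in a basis of that space. Thus $P_J$ may be regarded as the product of linear forms $\prod_{i\in J}a_i$, and unique factorization gives the following.

**(P1)** A permanent with nonzero rows determines them up to order and constant factors.

**(P2)** If the $a_i$ are pairwise non-proportional, the $P_{J\setminus\{i\}}$, $i\in J$, are linearly independent. Moreover, $\sum_ib_i\prod_{l\ne i}a_l$ is the zero polynomial only if each $b_i$ is a multiple of $a_i$.

Finally, if $x\in\mathbb C^k$ fills $j$ columns, then
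$$\operatorname{per}\big(x,\dots,x,a(s_1),\dots,a(s_{k-j})\big)=j!\sum_{|S|=k-j}P_S(s)\prod_{i\notin S}x_i.\tag{4}$$
If $J=\{i:x_i=0\}$ and $d=k-|J|$, this vanishes for $j>d$ and is a nonzero multiple of $P_J$ for $j=d$.

## 3 A functional equation for permanents

Let $I=(-\varepsilon,\varepsilon)$ be so small that $P$ has no zeros on $I^k$. Let $b:I\to\mathbb C^k$ and $\psi:kI\to\mathbb C$ be continuous, and put $\Gamma=(a,b)$. For vectors $\beta_j=(x^j,y^j)\in\mathbb C^{2k}$, let $\mathcal P=\operatorname{per}(x^1,\dots,x^k)$. We treat two cases together. The first compares two models and the second is its linearization.

**(M)** $\mathcal Q=\operatorname{per}(y^1,\dots,y^k)$, and $\psi$ has no zeros on $kI$. We write $g\sim\tilde g$ if $g/\tilde g$ is a nonzero constant, and call $\psi$ *trivial* if $\psi(u)\sim e^{\lambda u}$ near $0$, for some $\lambda$.

**(L)** $\mathcal Q=\sum_j\operatorname{per}(x^1,\dots,y^j,\dots,x^k)$, and no two $a_i$ agree near $0$. We write $g\sim\tilde g$ if $g-\tilde g$ is constant, and call $\psi$ *trivial* if $\psi(u)\sim\lambda u$ near $0$.

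The equation is
$$\mathcal Q(\beta_1,\dots,\beta_k)=\psi(s_1+\dots+s_k)\,\mathcal P(\beta_1,\dots,\beta_k),\tag{5}$$
with $\beta_j=\Gamma(s_j)$ and $s_j\in I$. Both sides are multilinear, so $\Gamma$ may be multiplied by any scalar function.

**Theorem 3.1.** *In either case, if (5) holds with a nontrivial $\psi$, the errors are exceptional. If in addition $a_i(s)/a_j(s)=e^{\mathrm i(\mu_i-\mu_j)s}$ for all $i,j$, then $\{\mu_1,\dots,\mu_k\}$ is a balanced progression.*

The following lemma will be applied on $I$, and later on a Zariski open subset of a connected algebraic group, where $\Gamma$ and $\psi$ are regular functions. The proof is the same in both settings.

**Lemma 3.2.** *Let $\beta=(x,y)\ne0$, with $x_i=0$ for some $i$. Suppose that (5) remains true when any number of the pairs $(s_j,\beta_j)$ are replaced by $(t,\beta)$. Then, for some $1\le d<k$,*
$$\psi(dt+s_1+\dots+s_{k-d})\sim\chi(s_1,\dots,s_{k-d}),$$
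*where $\chi$ belongs to a finite list of functions which does not depend on $t$ or $\beta$.*

**Proof.** Let $J=\{i:x_i=0\}$ and $d=k-|J|<k$. We use (5) with $j$ replacements.

In case (M), let $y$ have $d'$ nonzero coordinates. By (4), the left side is not identically zero for $j=d'$, so $d'\le d$, and hence $d\ge1$. The right side is not identically zero for $j=d$, so $d'=d$. Taking $j=d$ gives the claim, where $\chi$ is the permanent with rows $b_i$, $y_i=0$, divided by $P_J$.

In case (L), the left side is obtained by differentiating (4) in the direction $(y,b)$. For $j=d+1$ this gives $\sum_{i\in J}y_iP_{J\setminus\{i\}}=0$. By (P2), $y$ vanishes on $J$, and hence $d\ge1$. For $j=d$ we then obtain
$$\psi(dt+s_1+\dots+s_{k-d})=\dot P_J/P_J+\sum_{i\notin J}y_i/x_i,$$
where $\dot P_J$ is the derivative of $P_J$ in the direction $b$. $\Box$

**Proof of Theorem 3.1.** We divide $\Gamma$ by $a_1$, so that $a_1=1$.

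*Step 1: $\Gamma$ is a rational function of translates of $\psi$.* A *relation* consists of $\sigma\in(k-1)I$ and linear forms $f,g$ on $\mathbb C^{2k}$ such that $g(\Gamma(s))=\psi(\sigma+s)f(\Gamma(s))$ for all $s\in I$. Define the linear space
$$V(t)=\{\beta:\ g(\beta)=\psi(\sigma+t)f(\beta)\text{ for every relation}\},$$
which contains $\Gamma(t)$. When all its arguments but one are fixed, (5) is a relation. Replacing one argument at a time, we see that (5) holds for all $\beta_j\in V(s_j)$.

Suppose that $\dim V(t_n)\ge2$ along a sequence $0\ne t_n\to0$. Each $V(t_n)$ contains a nonzero vector with $x_1=0$, so Lemma 3.2 applies, with the same $d$ and $\chi$ along a subsequence. Let $L$ be a continuous logarithm of $\psi$ in case (M), and $L=\psi$ in case (L). For $s\in I$, the difference $L(s+dt_n)-L(dt_n)$ does not depend on $n$, and so equals $L(s)-L(0)$. Hence $L$ is affine on arbitrarily fine grids, and $\psi$ is trivial, contrary to the assumption.

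We can therefore choose $t_0\in I$ with $\dim V(t_0)=1$, and $2k-1$ relations which define $V(t_0)$. Let $\sigma_l$ be their shifts and $u(t)=(\psi(\sigma_l+t))_l$. Adding the equation $x_1=1$ and applying Cramer's rule, we obtain a rational map $\mathcal R$ such that
$$\Gamma(t)=\mathcal R(u(t))\tag{6}$$
at every $t\in I$ where the determinant of the system is nonzero. This includes a neighbourhood of $t_0$.

*Step 2: meromorphic continuation.* We use an averaging device from the theory of transformation groups [2]. Apply (5) with $s_1=t$ and $s_2=\dots=s_k=(\sigma_l+h)/(k-1)$. Together with (6), this gives $u(t+h)=\Phi_h(u(t))$ for $t$ near $t_0$ and small $h$. Here $\Phi_h(v)$ is holomorphic in $v$ near $u(t_0)$ and jointly continuous. For small $\delta>0$, the map
$$\Psi(v)=v+\delta^{-1}\int_0^\delta\{\Phi_h(v)-\Phi_0(v)\}\,dh$$
has derivative close to the identity, and so is locally biholomorphic. The function $U(t)=\Psi(u(t))=\delta^{-1}\int_0^\delta u(t+h)\,dh$ is continuously differentiable and satisfies
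$$U'=\delta^{-1}(\Phi_\delta-\Phi_0)(\Psi^{-1}(U)).$$
This is a holomorphic differential equation, so $U$, $u$ and $\Gamma$ are analytic near $t_0$. Evaluating (5) at $(t,-t_0,0,\dots,0)$ shows that $\psi$ extends holomorphically to a disc $|z|<r_0$.

Now repeat Step 1 with $k\varepsilon<r_0/4$. The determinant is analytic, so (6) holds on $I$ outside a discrete set. Suppose that $\psi$ is meromorphic on $|z|<r$, with $r\ge r_0$. Then (6) extends $\Gamma$ to $|z|<3r/4$, and (5) with $s_1=\dots=s_k$ extends $\psi$ to $|z|<3r/2$. Consequently, $\Gamma$ and $\psi$ are meromorphic on $\mathbb C$, and (5) and (6) remain valid.

*Step 3: an algebraic group.* Let $\mathcal K$ be the field generated over $\mathbb C$ by the coordinates of $\Gamma$. By (5) with $s_2=\dots=s_k$, it contains $\psi(\cdot+\sigma)$ for all but countably many $\sigma$. By (6), all but countably many translations map $\mathcal K$ into itself. Every translation is a composition of two of these, so all translations are automorphisms of $\mathcal K$, and $\psi\in\mathcal K$.

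Evaluating (5) at $(s,t+\sigma_l,0,\dots,0)$ and using (6), we find a rational map $\mathcal M$ with
$$\Gamma(s+t)=\mathcal M(\Gamma(s),\Gamma(t)).$$
Let $Y$ be the Zariski closure of the image of $\Gamma$, an irreducible variety with function field $\mathcal K$. The law $\mathcal M$ on $Y$ is commutative and associative. The map $(y,y')\mapsto(\mathcal M(y,y'),y')$ is birational, since it is birational on the fibres over a Zariski dense set of points $y'=\Gamma(t)$.

By Weil's theorem [17], an irreducible variety with such a law is birationally isomorphic to a connected commutative algebraic group $G$. The curve $\Gamma$ becomes a map $\gamma$ into $G$, and the identity $\gamma(s)=\gamma(s+t)-\gamma(t)$ extends it to a holomorphic homomorphism $\mathbb C\to G$ with Zariski dense image. We now regard $a$, $b$ and $\psi$ as rational functions on $G$, with (5) valid on $G^k$.

*Step 4: reduction to dimension one.* Suppose that the $a_i$ do not all have the same order along some prime divisor $D\subset G$. We construct a closed connected subgroup $H\ne G$ and a finite union $T$ of its cosets with two properties:

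1. $T$ contains a dense open subset of $D$.
2. For $t\notin T$, the vectors $a(t+h)$, $h\in H$, are proportional wherever they are defined.

We shall use the fact that multiplication by a positive integer on $G$ has finite kernel.

Assume first that $\psi$ has no poles, so that it is regular on $G$. Let $H$ be the identity component of the closed subgroup $\{h:\psi(\cdot+h)\sim\psi\}$. It is proper because $\psi$ is nontrivial. If $t$ and $t'$ satisfy the conclusion of Lemma 3.2 with the same $d$ and $\chi$, then $d(t-t')$ lies in this closed subgroup. Hence all such $t$ lie in a finite union $T$ of cosets of $H$.

Rescale $\Gamma$ to be regular and nonzero at the generic point of $D$. For generic $t\in D$, the lemma applies to $\beta=\Gamma(t)$, which proves property 1. For $h\in H$, write $\psi(\cdot+h)=c_h\psi$ in case (M) and $\psi(\cdot+h)=\psi+c_h$ in case (L). Let $W(t)$ be the span of the values at the regular points $t+h$ of $(a,b/c_h)$ or $(a,b-c_ha)$, respectively. Equation (5) holds for these generators, and so for all $\beta_j\in W(s_j)$. If $\dim W(t)\ge2$, the space contains a nonzero vector with $x_1=0$, and the lemma gives $t\in T$. This proves property 2.

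Assume next that $\psi$ has a pole along a prime divisor $\Pi$, and let $H$ be the identity component of the stabilizer of $\Pi$. Rescale $\Gamma$ so that $a$ is regular and nonzero at the generic point of $D$, and let $\Omega$ be the set where $a$ is regular. The divisor $\{s_1+\dots+s_k\in\Pi\}$ projects onto each factor of $G^k$, so the left side of (5) has no pole along it. Hence $P$ vanishes on its intersection with $\Omega^k$.

Let $W(t)$ now be the span of the $a(t+h)$, with $h\in H$ and $t+h\in\Omega$. The permanent vanishes on $W(s_1)\times\dots\times W(s_k)$ whenever $\sum s_j\in\Pi$. Suppose that $W(t)$ contains a nonzero vector whose set $J$ of zero coordinates is not empty, and put $d=k-|J|$. By (4), $P_J$ vanishes on
$$\{s\in\Omega^{k-d}:\ s_1+\dots+s_{k-d}\in\Pi-dt\}.$$
Since $P_J\ne0$, there are only finitely many possibilities for $\Pi-dt$. Thus all such $t$ lie in a finite union $T$ of cosets of $H$. A vector of this kind exists for generic $t\in D$, and whenever $\dim W(t)\ge2$. This proves both properties.

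In either situation, $H$ has codimension one by property 1, and the ratios $a_i/a_j$ are rational functions on $G/H$ by property 2. A connected algebraic group of dimension one is $\mathbb C$, $\mathbb C^*$ or an elliptic curve. Pulling back by $\gamma$ gives the three fields of Section 2.

*Step 5: translates of one distribution.* If there is no divisor $D$ as above, the ratios are regular and nowhere zero on $G$. By [15], such a function on a connected algebraic group is a constant multiple of a character. Since $a_j(-s)=\overline{a_j(s)}$, we may then take $a_j(s)=e^{\mathrm i\mu_js}$ with real $\mu_j$. A balanced progression gives exceptional errors, so it remains only to prove the second assertion.

Suppose that $X=\{\mu_1,\dots,\mu_k\}$ is not a balanced progression, and let $1_X$ be its multiplicity function. Then
$$1_{X+h}-1_X\ \text{ is not of the form }\ c(\delta_\alpha-\delta_{\alpha'})\ \text{ for any }h\ne0,\tag{7}$$
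since otherwise $1_X$ would have only two jumps in total along the cosets of $h\mathbb Z$. In particular, deleting two different values from $X$ never gives multisets which are translates of each other. On a hyperplane $s_2+\dots+s_k=\sigma$, the $P_{-i}$ belonging to different values $\mu_i$ therefore involve disjoint sets of exponentials, and are linearly independent.

Expanding (5) along the first column, we deduce that $\psi(\cdot+\sigma)a_1$ lies in the span of the coordinates of $\Gamma$, for all small $\sigma$. Hence $\psi$ solves a linear differential equation with constant coefficients, and $\psi(u)=\sum_hq_h(u)e^{\mathrm ihu}$ with finitely many nonzero polynomials $q_h$.

Regard $\psi P$ as a polynomial in the variables $e_{\alpha,m}=s^me^{\mathrm i\alpha s}$, and give $e_{\alpha,m}$ the weight $\delta_\alpha$. The term belonging to $h$ is nonzero and homogeneous of weight $1_{X+h}$.

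In case (M), $\psi P=\prod b_i$. The convex hull of its weights is a Minkowski sum of simplices with vertices $\delta_\alpha$, so each edge is parallel to some $\delta_\alpha-\delta_{\alpha'}$. By (7) there are no edges. Thus only one $h$ occurs and, after relabelling, $b_j$ is a polynomial times $e^{\mathrm i(\mu_j+h)s}$. Compare the coefficients of $\exp\{\mathrm i\sum(\mu_j+h)s_j\}$ in (5). As the $\mu_j$ are not all equal, $q_h(\sum s_j)$ is a product of polynomials in two disjoint nonempty sets of variables. This forces $q_h$ to be constant.

In case (L), the $\mu_j$ are distinct, and each monomial of $\sum_ib_i\prod_{l\ne i}a_l$ contains at least $k-1$ of the variables $e_{\mu_j,0}$. By (7), only $h=0$ occurs. If $q_0$ had degree $m\ge2$, the term $s_1^{m-1}s_2$ would produce a monomial with at most $k-2$ of these variables. Thus $q_0$ is affine.

In both cases $\psi$ is trivial, which is a contradiction. $\Box$

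## 4 Identifiability, consistency and rate of convergence

In the first part of this section, we deduce identifiability and a Glivenko–Cantelli theorem. No condition is placed on the competing model.

**Theorem 4.1.** *Let $k\ge2$ and let $\theta$ satisfy (A) and (B).*

*(i) If $\mathbb P_{\tilde\theta}=\mathbb P_\theta$, then $\tilde\theta=\theta$ up to a shift and a permutation of the errors.*

*(ii) If the $F_j$ are continuous then, almost surely and after suitable shifts and permutations, every component of $\hat\theta_n$ converges weakly to that of $\theta$, and $\max_j\sup_x|\hat F_j(x)-F_j(x)|\to0$.*

**Proof.** (i). Let $\tilde\phi$ and $b$ be the characteristic functions of $\tilde\theta$, and $\tilde P$ the permanent of $b$. By (2), case (M) of (5) holds near $0$ with $\psi=\phi/\tilde\phi$. By Theorem 3.1 and (B), $\psi$ is trivial. Since $\psi(0)=1$ and $\psi(-u)=\overline{\psi(u)}$, we have $\psi(u)=e^{\mathrm icu}$ near $0$, with $c$ real, and a shift makes $c=0$. By (P1), after relabelling, $b=a$ on some interval $(-\delta,\delta)$.

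If the errors have an exponential moment, their laws are determined by these values, so $b=a$ on $\mathbb R$. Then $(\tilde\phi-\phi)\sum a_j=0$. The zeros of $\sum a_j$ are isolated, so $\tilde\phi=\phi$.

Otherwise, $\phi$ and $\sum a_j$ have no real zeros. Decrease $\delta$ so that every linear relation among the $a_j$ which holds near $0$ holds on $(-\delta,\delta)$. Let $(-T,T)$ be the largest interval around $0$ on which $\tilde\phi=\phi$, and suppose that $T<\infty$. For $|s|<T$, the function $t\mapsto(\tilde P-P)(s,t,0,\dots,0)$ on $(-\delta,\delta)$ is a linear combination of the $a_j$. It vanishes near $0$, and hence throughout. Therefore
$$(\tilde\phi-\phi)(s+t)\,P(s,t,0,\dots,0)=0,\qquad|s|<T,\ |t|<\delta.$$
Since $P(\pm T,0,\dots,0)\ne0$, we obtain $\tilde\phi=\phi$ near $\pm T$, a contradiction. Thus $\tilde\phi=\phi$ and $\tilde P=P$ everywhere, and (P1) completes the proof.

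(ii). For $s$ in a compact set, the functions which define $\|\cdot\|$ have finite $L_1$ bracketing numbers, and the weight controls large $s$. Hence $\|\mathbb P_n-\mathbb P_\theta\|\to0$ almost surely. By (3), the same is true of $\|\mathbb P_{\hat\theta_n}-\mathbb P_\theta\|$, so the fitted marginals are tight.

Shift the fitted $Z$ to have median zero. Each tail of the fitted $\xi_j$ is then at most twice that of $Z+\xi_j$, so all the components are tight. By (i), every limit point is $\theta$ up to a shift and a permutation. Pólya's theorem gives the uniform convergence. $\Box$

Next, we study the rate of convergence. Fix $I=[-\varepsilon,\varepsilon]$, with $\varepsilon\le1$, such that $P$ has no zeros on $I^k$ and $\phi$ has none on $kI$.

**Lemma 4.2.** *Assume (B), and that no two $a_j$ agree near $0$. There exist $C$ and a weak neighbourhood of $\theta$ in which every model with $\tilde\phi(\varepsilon)/\phi(\varepsilon)>0$ satisfies*
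$$\sup_{kI}|\phi/\tilde\phi-1|+\sup_I|\tilde a-a|\le C\sup_{I^k}|\tilde K-K|.$$

**Proof.** Otherwise there are such models $\theta_n\to\theta$ for which the left side $e_n$ is positive and $\sup_{I^k}|K_n-K|=o(e_n)$. Put $\psi_n=(\phi/\phi_n-1)/e_n$ and $b_n=(a_n-a)/e_n$. Since $e_n\to0$, these bounded functions satisfy case (L) of (5) up to a uniform error $o(1)$.

By (P2), there are continuous functions $w_i$, supported in the interior of $I^{k-1}$, with $\int P_{-l}w_i=1_{\{i=l\}}$. Integrating (5) against $w_i$ in the last $k-1$ variables gives
$$b_{n,i}(s)=\int\psi_n(s+t_2+\dots+t_k)P(s,t)w_i(t)\,dt-\sum_lc_{n,il}\,a_l(s)+o(1),$$
with bounded constants $c_{n,il}$. The substitution $t_2\mapsto t_2-s$ shows that the integrals are equicontinuous in $s$. Along a subsequence, $b_n$ thus converges uniformly, and so does $\psi_n$, by (5) on the diagonal. The limit $(\psi,b)$ is nonzero and solves (5). Moreover, $\psi(0)=0$, $b(0)=0$, $\psi(-u)=\overline{\psi(u)}$ and $\psi(\varepsilon)$ is real.

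By Theorem 3.1, $\psi(u)=\mathrm icu$ near $0$, with $c$ real. Subtract the solution $(\mathrm icu,\mathrm ics\,a(s))$ and call the difference $(\psi^*,b^*)$. By (P2) and $b^*(0)=0$, we have $b^*=0$ near $0$.

Suppose that $\psi^*=0$ on $(-T,T)$, and let $|s|<\min(T,\varepsilon)$. Equation (5) with small $s_2,\dots,s_k$ gives $\sum_ib_i^*(s)P_{-i}=0$, so $b^*(s)=0$. The diagonal then gives $\psi^*(ks)=0$. By iteration, $(\psi^*,b^*)=0$ throughout. Finally, $c=0$ because $\psi(\varepsilon)$ is real. Hence $(\psi,b)=0$, a contradiction. $\Box$

To pass from low frequencies to the marginals, we use one more condition.

**(C)** If $k\ge3$, the functions $P_{-1},\dots,P_{-k}$ are linearly independent on every neighbourhood of $0$ in the hyperplane $t_2+\dots+t_k=0$. If $k=2$, then $R(\theta)<\infty$ and, for some $M$,
$$|\phi(s')|\le M|\phi(s)|,\qquad|a(s')|\le M|a(s)|,\qquad0\le s\le s'\le s+1.$$

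**Theorem 4.3.** *Assume (A)–(C), and that the $F_j$ are continuous with finite means. With the labelling of Theorem 4.1, the following hold for each $j$.*

*(i) If $k\ge3$, then $\sup_x|\hat F_j(x)-F_j(x)|=O_P(n^{-1/2})$.*

*(ii) If $k=2$, then*
$$\sup_s\frac{|\hat f_j(s)-f_j(s)|}{\{\log(e+|s|)\}^{1/2}}=O_P(n^{-1/2}).$$
*If, in addition, $F_j$ has a bounded density, then $\sup_x|\hat F_j(x)-F_j(x)|=O_P(n^{-1/2}\log^{3/2}n)$.*

**Proof.** We have $|e^{\mathrm is\cdot z}-e^{\mathrm is'\cdot z}|\le2|s-s'|^{1/2}|z|^{1/2}$. The exponentials indexed by a unit cube therefore have polynomial $L_2$ bracketing numbers, uniformly in the position of the cube. The same holds for the second class in $\|\cdot\|$. By the bracketing maximal inequality [16, Corollary 19.35], the expected supremum of the empirical process over each of these classes is bounded by a constant. The bounded differences inequality gives Gaussian tails, and a union bound over the cubes yields $\|\mathbb P_n-\mathbb P_\theta\|=O_P(n^{-1/2})$. It follows from (3) that
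$$\eta_n:=\|\mathbb P_{\hat\theta_n}-\mathbb P_\theta\|=O_P(n^{-1/2}),\qquad\hat R:=R(\hat\theta_n)=O_P(1).$$

No two $a_j$ agree near $0$, by (C) if $k\ge3$ and by (B) if $k=2$. By Theorem 4.1, after a further shift tending to zero, Lemma 4.2 applies for large $n$ and gives
$$\sup_I|\hat\phi-\phi|+\sup_I|\hat a-a|\le C\eta_n.\tag{8}$$

(i). If $t_2+\dots+t_k=0$, the shared effect cancels from the exponential, and
$$\int1_{\{z_1\le x\}}e^{\mathrm i(t_2z_2+\dots+t_kz_k)}d\mathbb P_\theta(z)=\frac1{k!}\sum_iP_{-i}(t)F_i(x).$$
This is a mixture of products, as in [9]. By (C), there are $k$ such points $t\in I^{k-1}$ at which this linear system in the $F_i(x)$ is invertible. The fitted model satisfies the analogous system. Its left side differs by at most $\eta_n$, uniformly in $x$, and its matrix differs by $O(\eta_n)$, by (8). This proves (i).

(ii). Every pair of shifts is a balanced progression, so the errors are not exceptional. Put $r=a_1/a_2$. We claim that, for some $\tau\in(0,\varepsilon/2]$, the four products $a_i(t-\tau)a_j(t)$ are linearly independent on $[-\varepsilon/2,0]$. Otherwise
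$$1,\quad r(t),\quad\{r(t)-r(t-\tau)\}/\tau,\quad r(t)r(t-\tau)$$
are dependent for every $\tau$, and so are their limits $1,r,r',r^2$. Then $r$ solves a Riccati equation with constant coefficients, and is a linear fractional function of $t$ or of $e^{\lambda t}$. Since $r(-t)=\overline{r(t)}$, the errors would be exceptional.

Write $\langle x,y\rangle=(x_1y_2+x_2y_1)/2$. Fix $s\ge\varepsilon$, put $\delta=\eta_n\{\log(e+s)\}^{1/2}$, $p=a(s)$, $q=a(s-\tau)$, and define $\hat p,\hat q$ likewise. By (2),
$$\hat K(s,t-\tau)\langle\hat q,\hat a(t)\rangle=\hat K(s-\tau,t)\langle\hat p,\hat a(t-\tau)\rangle.$$
For $t\in[-\varepsilon/2,0]$, replace $\hat K$, $\hat a(t)$ and $\hat a(t-\tau)$ by their true values. By (8), (C) and the choice of $\tau$,
$$|\phi(s)|\,|p\otimes\hat q-\hat p\otimes q|\le C_1\delta(|\hat p|+|\hat q|).\tag{9}$$
We deduce that
$$|\phi(s)\det(p,\hat p)|\le C\delta|\hat p|.\tag{10}$$
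This is immediate if $|\phi(s)||p|\le2C_1\delta$. Otherwise, (9) gives $|p||\hat q|\le|\hat p||q|+|p|(|\hat p|+|\hat q|)/2$. As $0<|p|\le M|q|$, we obtain $|p|(|\hat p|+|\hat q|)\le C|\hat p||q|$. Applying $\det(p,\cdot)$ to the first tensor factor in (9) now gives (10).

Let $m=(p_1+p_2)/2$, and define $\hat m$ likewise. Then $\det(p,\hat p)=2(p_1\hat m-\hat p_1m)$ and $|\hat p|\le C(1+\hat R)|\hat m|$. If $\hat m\ne0$,
$$f_1(s)-\hat f_1(s)=\frac{\phi(s)\det(p,\hat p)}{2\hat m}+\frac{\hat p_1}{\hat m}\{K(s,0)-\hat K(s,0)\},$$
which has modulus at most $C(1+\hat R)\delta$. If $\hat m=0$, then $\hat f_1(s)=\hat K(s,0)=0$, and $|f_1(s)|\le\{1+R(\theta)\}|K(s,0)|\le C\delta$. The same argument applies to $f_2$. Together with (8) and conjugate symmetry, this proves the first assertion.

For the second, put $\Delta=\hat F_j-F_j$ and let $v_n$ be the density with characteristic function $(1-|s|/n)_+$. The smoothing inequality [8, XVI.3] states that
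$$\|\Delta\|_\infty\le2\|\Delta*v_n\|_\infty+24\|F_j'\|_\infty/(\pi n).$$
The average of the marginals is estimated to within $\eta_n$ and has a finite mean. Hence $\Delta=O_P(n^{-1/2})$ uniformly on $|x|\ge n$, and the same holds for $\Delta*v_n$ on $|x|\ge2n$. By Fourier inversion, the oscillation of $\Delta*v_n$ on $[-2n,2n]$ is at most
$$\int_{-n}^n\min(4n,2/|s|)\,|\hat f_j(s)-f_j(s)|\,ds=O_P(n^{-1/2}\log^{3/2}n).\qquad\Box$$

**Remark 4.4.** (a) Normal errors with pairwise distinct variances satisfy (A) and (B). For $k\ge3$ they also satisfy (C), whatever the law of $Z$. Indeed, on the hyperplane each $P_{-i}$ is a sum of exponentials of quadratic polynomials, whose quadratic parts determine $\sum_{j\ne i}\operatorname{var}\xi_j$, and hence $i$. For $k=2$, (C) holds if $|\phi|$ is nonincreasing on $[0,\infty)$.

(b) The rate in (i) cannot be improved even with labelled data. Our constants depend on $\theta$, and we do not know whether the logarithm in (ii) is needed. We do not address the limit law or the numerical minimization of (3).

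## 5 Exceptional cases and application to blinded trials

We first show that no number of measurements removes the exceptions. The following examples are valid for every $k\ge2$.

*Rational ratios.* Let all errors have an absolutely continuous density $g$ with $c|g'|\le g$, for some $c>0$, such as the logistic density. Replace one of them by an error with density $g+cg'$. Its characteristic function is multiplied by $1-\mathrm ics$, so $P$ is multiplied by $1-\mathrm ic\sum s_j/k$. Adding to $Z$ an independent exponential variable with mean $c/k$ restores $K$. Here, equal marginals cannot be distinguished from marginals with different means.

*Ratios rational in an exponential.* Let $\xi_j\overset d=\xi+j$ and $Z=Z'+B$, where $B$ is a nondegenerate Bernoulli variable independent of $Z'$. Since
$$\{B+1,\dots,B+k\}=\{1+kB,2,\dots,k\},$$
the same data are produced by the shared effect $Z'$, with the first error replaced by $\xi+1+kB$.

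*Elliptic ratios.* Let $\xi_j$ take values $x\in j+k\mathbb Z$, with probabilities proportional to $e^{-(x-\mu)^2}$. The ratios $a_i/a_j$, $i\ne j$, are nonconstant elliptic functions with periods $2\pi$ and $2k\mathrm i$. The unordered errors form a complete system of residues modulo $k$, with probability proportional to
$$\exp\Big\{-\sum_j(x_j-\bar x)^2\Big\}\exp\{-k(\bar x-\mu)^2\}.$$
Integer translations preserve such systems, and $\bar x$ always lies in $(k+1)/2+\mathbb Z$. Hence the centred configuration is independent of $\bar x$, and its law does not depend on $\mu$. Let $N_\mu$ be the law of $\bar x$. Errors with parameter $\mu$ and a shared effect with law $N_{\mu'}$ give the same data as errors with parameter $\mu'$ and a shared effect with law $N_\mu$. If $\mu-\mu'\notin\mathbb Z$, the two models are not related by a shift and a permutation. Adding independent standard normal variables to all errors gives an example with smooth densities.

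Consider now a blinded trial in which each block receives $k\ge3$ treatments with additive effects $\mu_j$. The distributions of the block effect and of the noise are unknown. Under (A), Theorem 4.1 shows that the blinded data determine the multiset of effects up to a common shift, unless it is a balanced progression. If the effects are distinct and not equally spaced, Step 5 of the proof of Theorem 3.1 verifies (C). Continuous response distributions with finite means can then be estimated at rate $n^{-1/2}$ without unblinding. For equally spaced effects, which include every trial with two treatments, the second example shows that identification can fail.

**Remark 5.1.** Exceptional errors need not lead to a failure of identification, and we do not list all the cases in which they do. For instance, in contrast with the first example, identically distributed errors with all exponential moments are identified for every $Z$.

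To see this, note that the range of the data has all exponential moments, and hence so do the errors of any competing model. Let $N$ and $N_j$ be the true and competing moment generating functions, and put $\Psi=\sum N_j/(kN)>0$, so that $\psi(u)=\Psi(\mathrm iu)$ near $0$. Continuing (5) analytically gives
$$k(k-1)\Psi(z+z')N(z)N(z')=\sum_{i\ne j}N_i(z)N_j(z').$$
The translates of $\Psi$ thus span a finite-dimensional space, so $\Psi$ is an exponential polynomial. The form $\sum_{i\ne j}x_iy_j$ has one positive eigenvalue, and the reverse Cauchy–Schwarz inequality shows that $\log\Psi$ is concave. If it were not affine, some $e^{-cz}\Psi(z)$ would be integrable on $\mathbb R$, which is impossible for a nonzero exponential polynomial. Hence $\psi$ is trivial, and the proof of Theorem 4.1(i) applies. With normal or bounded errors, equality of the marginals can therefore never be mimicked by unequal marginals and a different shared effect.

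## References

[1] Athey, S. and Haile, P. A. (2002). Identification of standard auction models. *Econometrica*, **70**, 2107–2140.

[2] Bochner, S. and Montgomery, D. (1945). Groups of differentiable and real or complex analytic transformations. *Annals of Mathematics*, **46**, 685–694.

[3] Braden, H. W. and Buchstaber, V. M. (1997). The general analytic solution of a functional equation of addition type. *SIAM Journal on Mathematical Analysis*, **28**, 903–923.

[4] Cho, J., Luo, Y. and Xiao, R. (2024). Deconvolution from two order statistics. *arXiv*: 2403.17777.

[5] Dumitrescu, L. and Harcourt, D. (2021). Nonparametric estimation of marginal distributions for unordered pairs. *arXiv*: 2104.11371.

[6] Dumitrescu, L. and Khmaladze, E. V. (2019). Asymptotic hypothesis testing for the colour blind problem. *Electronic Journal of Statistics*, **13**, 4573–4595.

[7] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, **19**, 1257–1272.

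[8] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[9] Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, **31**, 201–224.

[10] Hlibiciuc, A. and Leahu, A. (2026). Latent bivariate laws from pairwise min–max: identification and reconstruction. *arXiv*: 2612.15757.

[11] Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, **20**, 69–76.

[12] Lamy, L. (2012). The econometrics of auctions with asymmetric anonymous bidders. *Journal of Econometrics*, **167**, 113–132.

[13] Luo, Y. (2026). A tail-geometric approach to Kotlarski's lemma with order statistics. *arXiv*: 2611.23642.

[14] Neumann, M. H. and Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli*, **15**, 223–248.

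[15] Rosenlicht, M. (1961). Toroidal algebraic groups. *Proceedings of the American Mathematical Society*, **12**, 984–988.

[16] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[17] Weil, A. (1955). On algebraic groups of transformations. *American Journal of Mathematics*, **77**, 355–391.
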